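\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\def\BZ{\operatorname{Bz}^r}
\def\PGI{\operatorname{PGI}^r}
\def\Shift{\operatorname{S}^r}
\def\J{\operatorname{Jo}^r}
\def\DP{\operatorname{DP}^r}
\def\SDP{\operatorname{SDP}^r}
\def\cT{\mathcal{T}}
\def\cN{\mathcal{N}}
\def\cA{\mathcal{A}}
\def\cM{\mathcal{M}}
\def\cP{\mathcal{P}}
\def\fW{\mathfrak{W}}
\def\fC{\mathfrak{C}}
\def\fG{\mathfrak{G}}

\begin{document}

\title{Exact and asymptotic values for the cost of local monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Freixas and Kurz asked how much weight the raw Banzhaf index needs in a convex combination with the raw Public Good index for the combination to be locally monotonic. For weighted games with at most $n$ players, $n\ge3$, they proved the lower bound $\frac{n-3}{n-1}$ and conjectured equality.

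We prove this conjecture, also for complete simple games, and find the exact cost for proper, strong, and constant-sum games in both classes. For the raw Johnston and Deegan-Packel indices we give an exact formula on weighted and on complete games.

For the raw Banzhaf and Shift indices we show that the cost on weighted games is $1-(8+o(1))\sqrt{\pi n}\,2^{-n}$. We also determine the asymptotic distance from $1$ on complete games, and for the raw Johnston and Shift Deegan-Packel indices on both classes.
\end{abstract}

\maketitle

\section{Introduction}

\noindent
When a committee decides by weighted voting, one may expect that a member with more votes never has less power. A power index with this property is called \emph{locally monotonic}. The Banzhaf and Johnston indices are locally monotonic, see e.g.\ \cite{FMP}. The Public Good index \cite{Holler}, the Deegan-Packel index \cite{DP}, and their shift versions \cite{AF,AFM} are not. Whether this should count against them is disputed, see \cite{FM,HN,Kurz}.

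Widgr\'en \cite{Widgren} related the normalized Banzhaf index to the Public Good index. Freixas and Kurz \cite{FK} measured the failure of local monotonicity by mixing an index with a monotonic one. The least share of the latter that restores the property for all games with at most $n$ players is the \emph{cost of local monotonicity}. Their main result is that this cost is high: for the raw Banzhaf and Public Good indices it is at least $\frac{n-3}{n-1}$. They conjectured that the bound is exact. For the Johnston and Deegan-Packel indices they obtained the lower bound $1-\frac6n$. For the Banzhaf and Shift indices they gave a construction showing exponential convergence to $1$, and raised the possibility that it is optimal. Their upper bounds come from integer linear programming and stop at $n\le 11$. We are not aware of later improvements. (Our account of \cite{FK}, including statement numbers, follows the arXiv version.)

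The purpose of this paper is to prove upper bounds, together with matching lower bounds, for all four pairs of raw indices studied in \cite{FK}. Put $B=\binom{n-2}{\lfloor (n-2)/2\rfloor}\sim 2^n/\sqrt{8\pi n}$. For $n\ge 3$, one minus the cost is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{|l|c|c|}
\hline
pair of indices & weighted games & complete games\\\hline
Banzhaf, Public Good & \multicolumn{2}{c|}{$\frac{2}{n-1}$}\\\hline
Johnston, Deegan-Packel & \multicolumn{2}{c|}{$\min\big\{1,\ \min_{2\le s\le n}\frac{n+s}{s(n+1-s)}\big\}$}\\\hline
Banzhaf, Shift & $\sim 2\sqrt2/B$ & $\sim 2/B$\\\hline
Johnston, Shift Deegan-Packel & $\sim 2/B$ & $\sim 1/B$\\\hline
\end{tabular}
\end{center}
The first row settles \cite[Conjecture 1]{FK}. The first two rows follow from a short counting argument. The last two are asymptotic as $n\to\infty$, and for weighted games they need a Sperner type bound and a Littlewood-Offord type estimate. It turns out that the Shift construction of \cite{FK} is asymptotically optimal, although the bound it gives is not exact once $n$ is large.

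Section~\ref{sec_notation} fixes the notation. In Section~\ref{sec_separating} we express differences of power through the coalitions that separate two players. The exact values are derived in Section~\ref{sec_exact}. Section~\ref{sec_count} bounds the number of shift-minimal winning coalitions, and Section~\ref{sec_asymptotic} deduces the asymptotic values. Section~\ref{sec_polyhedron} gives the limit shape, for weighted games, of the set of monotonic combinations of the Banzhaf, Public Good, and Shift indices. Section~\ref{sec_conclusion} concludes.

\section{Games, indices and costs}
\label{sec_notation}

\noindent
A \emph{simple game} on a set $N$ of $n$ players is a monotone map $v:2^N\to\{0,1\}$ with $v(\emptyset)=0$ and $v(N)=1$. A coalition $S$ \emph{wins} if $v(S)=1$ and \emph{loses} otherwise. We abbreviate $S\cup\{i\}$ and $S\setminus\{i\}$ by $S+i$ and $S-i$.

We write $i\sqsupset j$ if $v(S+i)\ge v(S+j)$ for all $S\subseteq N\setminus\{i,j\}$. If also $j\sqsupset i$, the two players are \emph{equivalent}. If not, $j$ is \emph{weaker} than $i$ and we write $i\succ j$. The game is \emph{complete} if the preorder $\sqsupset$ is total. It is \emph{weighted}, written $[q;w_1,\dots,w_n]$ with $w_k\ge0$, if $S$ wins exactly when $w(S):=\sum_{k\in S}w_k\ge q$. In that case $w_i\ge w_j$ implies $i\sqsupset j$.

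The classes of complete and of weighted games are denoted by $\fC\supseteq\fW$. A game is \emph{proper}, \emph{strong}, or \emph{constant-sum} if at most one, at least one, or exactly one of any two complementary coalitions wins. Superscripts $p$, $s$, $c$ indicate these subclasses.

A member $k$ of a winning coalition $S$ is \emph{decisive} if $S-k$ loses. If all members are decisive, $S$ is \emph{minimal winning}, and $\cM$ denotes the set of these coalitions. In a complete game, $S\in\cM$ is \emph{shift-minimal} if replacing any member by a weaker non-member gives a losing coalition.

\begin{definition}
The raw Banzhaf index $\BZ_i$ counts the coalitions in which $i$ is decisive. The raw Public Good index $\PGI_i$ and the raw Shift index $\Shift_i$ count the minimal and the shift-minimal winning coalitions containing $i$. Weighting each coalition by the reciprocal of its number of decisive members turns these three counts into the raw Johnston index $\J_i$, Deegan-Packel index $\DP_i$, and Shift Deegan-Packel index $\SDP_i$.
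\end{definition}

An index $P$ is \emph{locally monotonic} on $\fG\subseteq\fC$ if $i\sqsupset j$ implies $P_i(v)\ge P_j(v)$ for all $v\in\fG$. On complete games this is also known as the dominance property.

\begin{definition}[\cite{FK}]
Let $\cP=(P^1,P^2)$, where $P^1$ is locally monotonic. The cost $c_\cP(n,\fG)$ is the least $\beta\in[0,1]$ such that, for all $\alpha\in[\beta,1]$, the index $\alpha P^1+(1-\alpha)P^2$ is locally monotonic on the games in $\fG$ with at most $n$ players.
\end{definition}

All six indices treat equivalent players equally. For $P^1\in\{\BZ,\J\}$ we have $P^1_i>P^1_j$ whenever $i\succ j$, see Lemmas~\ref{lem_identity} and~\ref{lem_johnston}. Hence
\begin{equation}\label{eq_lambda}
c_\cP(n,\fG)=\frac{\lambda}{1+\lambda},\quad\text{where}\quad
\lambda=\max\left\{0,\ \max\frac{P^2_j(v)-P^2_i(v)}{P^1_i(v)-P^1_j(v)}\right\}.
\end{equation}
The inner maximum runs over all $v\in\fG$ with at most $n$ players and all pairs $i\succ j$. We call the last fraction the \emph{ratio} of $(v,i,j)$.

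\section{Coalitions that separate two players}
\label{sec_separating}

\noindent
From now on $v$ is a complete game, $i\succ j$, $R=N\setminus\{i,j\}$, and $m=|R|=n-2$. Let
\begin{align*}
\cT&=\{T\subseteq R: T+i\text{ wins and }T+j\text{ loses}\},\\
\cN&=\{S\subseteq R: S+i\notin\cM,\text{ and }(S\in\cT\text{ or }S+j\in\cM)\}.
\end{align*}
Note that $\cT\neq\emptyset$. List $R$ from strongest to weakest, breaking ties arbitrarily. The \emph{parent} of a non-empty set $S\subseteq R$ is obtained by deleting its last member. Let $u(T)$ be the number of sets in $\cN$ with parent $T$. Clearly
\begin{equation}\label{eq_u}
u(T)\le m-|T|,\qquad u(T)=0\ \text{ if $T$ contains the last player of }R.
\end{equation}
The first identity below is standard.

\begin{lemma}\label{lem_identity}
Every set in $\cN$ has a parent, which lies in $\cT$. Moreover,
\begin{align*}
\BZ_i-\BZ_j&=2|\cT|,\\
\PGI_j-\PGI_i&=\sum_{T\in\cT}\big(u(T)-1\big),\\
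\DP_j-\DP_i&=\sum_{T\in\cT}\left(\frac{u(T)}{|T|+2}-\frac1{|T|+1}\right).
\end{align*}
\end{lemma}

\begin{proof}
Let $S\in\cN$. All proper subsets of $S+j$ lose, in particular $S$. As $S+i$ wins but is not minimal, $S-k+i$ wins for some $k\in S$. The last member $l$ of $S$ satisfies $k\sqsupset l$, so $S-l+i$ wins as well. Since $S-l+j$ loses, we get $S-l\in\cT$.

For $S\subseteq R$ the coalitions $S+i$, $S+j$, $S+i+j$ together contribute $2v(S+i)-2v(S+j)$ to $\BZ_i-\BZ_j$. This gives the first identity. For the other two we claim, with brackets denoting indicators, that
\[
[S+j\in\cM]-[S+i\in\cM]=[S\in\cN]-[S\in\cT].
\]
If $S+i$ loses, all terms vanish. If $S\in\cT$, both sides equal $-[S+i\in\cM]$. If $S+j$ wins, then $S+i\in\cM$ implies $S+j\in\cM$, so both sides equal $[S\in\cN]$. Now sum over $S$ with the factor $1$ or $\frac1{|S|+1}$, and group the sets of $\cN$ by their parents. Coalitions containing both $i$ and $j$ cancel.
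\end{proof}

Next we quantify the known monotonicity of the Johnston index. For $S\subseteq R$ let $\delta(S)$ be the joint contribution of $S+i$, $S+j$, and $S+i+j$ to $\J_i-\J_j$.

\begin{lemma}\label{lem_johnston}
We have
\[
\J_i-\J_j\ge\sum_{T\in\cT}\left(\frac2{|T|+1}+\frac{u(T)}{(|T|+1)(|T|+2)}\right).
\]
If $S\notin\cT$, then $\delta(S)=0$ unless $S$ loses and $S-k\in\cT$ for some $k\in S$.
\end{lemma}

\begin{proof}
Let $S\in\cT$. Then $i$ is decisive in $S+i$ and in $S+i+j$, while $j$ is decisive in none of the three coalitions. So $\delta(S)\ge\frac2{|S|+1}$. If also $S\in\cN$, then $S+i$ has at most $|S|$ decisive members, and the bound increases by $\frac1{|S|}-\frac1{|S|+1}$.

Let $S\notin\cT$, so that $v(S+i)=v(S+j)$. Then $S+i+j$ contributes nothing. Neither do the other two coalitions, unless $S$ loses and both of them win. In that case $i$ is decisive in $S+i$ and $j$ is decisive in $S+j$. A player $k\in S$ who is decisive in $S+i$ is decisive in $S+j$, and the converse fails exactly if $S-k\in\cT$. This proves $\delta(S)\ge0$ and the last assertion. If $S\in\cN$, then $S+j$ is minimal and $S+i$ is not, so $\delta(S)\ge\frac1{|S|}-\frac1{|S|+1}$.

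Summing over $S$ and grouping $\cN$ by parents gives the inequality.
\end{proof}

\section{Exact values for the Public Good and Deegan-Packel indices}
\label{sec_exact}

\noindent
The lower bounds in the first theorem are \cite[Lemmas 8, 11, 13]{FK}. We show that all of them are tight.

\begin{theorem}\label{thm_pgi}
Let $\cP=(\BZ,\PGI)$, $n\ge3$, and $\fG\in\{\fW,\fC\}$. Then
\begin{enumerate}
\item $c_\cP(n,\fG)=c_\cP(n,\fG^s)=\frac{n-3}{n-1}$,
\item $c_\cP(n,\fG^p)=\max\big\{0,\frac{n-4}{n-2}\big\}$,
\item $c_\cP(n,\fG^c)=\max\big\{0,\frac{n-5}{n-1}\big\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem_identity} the ratio is $(\bar u-1)/2$, where $\bar u$ is the mean of $u$ over $\cT$. By \eqref{eq_u} we always have $\bar u\le m$, so the ratio is at most $\frac{n-3}2$.

Let $v$ be proper. If $\emptyset\in\cT$, then $\{i\}$ wins and $N-i$ loses. Thus $\cM=\{\{i\}\}$ and the ratio is negative. Otherwise $\bar u\le m-1$, and the ratio is at most $\frac{n-4}2$.

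Let $v$ be constant-sum, and assume again that $\emptyset\notin\cT$. Taking complements of $T+i$ and $T+j$ shows that $T\in\cT$ implies $R\setminus T\in\cT$. One of these two sets contains the last player of $R$, and the other is non-empty. By \eqref{eq_u} we get $u(T)+u(R\setminus T)\le m-1$. So the ratio is at most $\frac{n-5}4$.

These bounds increase with $n$, so they also cover games with fewer players. They are attained by the first two players of the $n$-player games
\begin{gather*}
[2;2,1,\dots,1],\qquad [2n-3;n-1,n-2,n-2,1,\dots,1]\quad(n\ge5),\\
[2n-5;n-2,n-3,n-3,1,\dots,1]\quad(n\ge6)
\end{gather*}
from \cite{FK}, which are strong, proper, and constant-sum, respectively. Indeed, $\cT$ equals $\{\emptyset\}$, $\{\{3\}\}$, and $\{\{3\},R-3\}$, and $\bar u$ equals $m$, $m-1$, and $\frac{m-1}2$. Now apply \eqref{eq_lambda}.
\end{proof}

For the Johnston index we use the games of \cite[Lemma 16]{FK}, but let the sizes of their two classes vary independently.

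\begin{theorem}\label{thm_dp}
Let $\cP=(\J,\DP)$, $n\ge2$, and $\fG\in\{\fW,\fC\}$. Then
\[
c_\cP(n,\fG)=\max\left\{0,\ 1-\min_{s\in\{2,\dots,n\}}\frac{n+s}{s(n+1-s)}\right\}.
\]
\end{theorem}

\begin{proof}
Let $P=\alpha\J+(1-\alpha)\DP$. For $T\in\cT$ write $s=|T|+2$ and $u=u(T)$. Lemmas~\ref{lem_identity} and~\ref{lem_johnston} give
\begin{equation}\label{eq_dp}
P_i-P_j\ge\sum_{T\in\cT}\frac{2s+u-(1-\alpha)s(u+1)}{s(s-1)}.
\end{equation}
A summand is non-negative if and only if $1-\alpha\le\frac{2s+u}{s(u+1)}$. This fraction decreases in $u$, and $u\le n-s$ in every game with at most $n$ players. The upper bound follows.

Conversely, fix $s$. Take a set $H$ of $s-1$ players of weight $s$, a further $n+1-s$ players of weight $s-1$, and the quota $s(s-1)$. The winning coalitions are $H$ and all coalitions of size at least $s$. For $i\in H$ and $j\notin H$ we get $\cT=\{T\}$ with $T=H-i$, and $\cN=\{T+k:k\in R\setminus T\}$. So $u(T)=n-s$.

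In $H$, and in $H+k$ for $k\notin H$, the decisive players are exactly those of $H$. Hence $\delta(T)=\frac2{s-1}$ and $\delta(T+k)=\frac1{s-1}-\frac1s$. All other values of $\delta$ vanish by Lemma~\ref{lem_johnston}. So \eqref{eq_dp} holds with equality, which gives the lower bound.
\end{proof}

For $n=5,\dots,10$ the formula gives $\frac18,\frac14,\frac13,\frac25,\frac{11}{24},\frac12$. The first four values agree with the computations in \cite[Lemma 15]{FK}. For $n=9$ the lower bound stated there is $\frac{11}{25}$.

\begin{corollary}
In Theorem~\ref{thm_dp} we have $1-c_\cP(n,\fG)\sim(3+2\sqrt2)/n$.
\end{corollary}

\begin{proof}
By the Cauchy-Schwarz inequality,
\[
\frac{n+s}{s(n+1-s)}=\frac1{n+1}\left(\frac ns+\frac{2n+1}{n+1-s}\right)\ge\frac{(\sqrt n+\sqrt{2n+1})^2}{(n+1)^2}.
\]
For $s=\lfloor(\sqrt2-1)n\rfloor$ the two sides are asymptotically equal.
\end{proof}

\section{Counting shift-minimal winning coalitions}
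\label{sec_count}

\noindent
In what follows $m\to\infty$, and error terms are uniform over all games and weights. Recall that $B=\binom m{\lfloor m/2\rfloor}\sim2^m\sqrt{2/(\pi m)}$. We use these classical facts.
\begin{itemize}
\item The subsets of an $a$-set can be partitioned into \emph{symmetric chains}. Each chain contains one set of each of the sizes $h,h+1,\dots,a-h$ for some $h$ \cite{BTK}. This implies Sperner's theorem that an antichain has at most $\binom a{\lfloor a/2\rfloor}$ members.
\item If $k$ numbers are all at least $d>0$, then at most $2^k/\sqrt k$ of their $2^k$ subset sums lie in a given half-open interval of length $d$ (Erd\H{o}s \cite{Erdos}).
\item Let $X$ be a sum of independent variables with values in $[0,d]$, and let $X$ have variance $\sigma^2>0$. Its distribution function is uniformly within $O(d/\sigma)$ of the normal one with the same mean and variance (Berry-Esseen \cite[XVI.5]{Feller}).
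\item At most $2^{a+1}e^{-2t^2/a}$ subsets of an $a$-set differ in size from $a/2$ by $t\ge0$ or more (Hoeffding \cite{Hoeffding}).
\end{itemize}

Let $\cA=\{S\subseteq R:S+j\text{ is shift-minimal}\}$, which is an antichain. If $S\subseteq R$ and $S+i$ is shift-minimal, then $S\in\cT$. Therefore
\begin{equation}\label{eq_shift}
|\cA|-|\cT|\le\Shift_j-\Shift_i\le|\cA|\le B.
\end{equation}
Only $o(B/m)$ subsets of $R$ differ in size from $m/2$ by more than $m^{2/3}$. So we also have
\begin{equation}\label{eq_sdp}
\SDP_j-\SDP_i=\frac2m\big(|\cA|+o(B)\big)-\vartheta\quad\text{with }0\le\vartheta\le|\cT|.
\end{equation}
Large ratios thus require $\cT$ to be very small. We will show that in a weighted game this keeps $|\cA|$ below $B$ by a constant factor.

For $a\ge0$ and $b\ge1$ let $C(a,b)$ be the coefficient of $z^{a+\lfloor b/2\rfloor}$ in $(1+z^2)^a(1+z)^b$. The next proof splits the ground set and uses chains, an idea taken from the two-part Sperner theorem of Katona \cite{Katona} and Kleitman \cite{Kleitman}.

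\begin{lemma}\label{lem_chain}
Let $m\ge1$, let $L$ consist of the players of $R$ that are equivalent to its last player, and put $b=|L|$ and $a=m-b$. Then $|\cA|\le C(a,b)$.
\end{lemma}

\begin{proof}
Call $X\subseteq R\setminus L$ \emph{used} if $X\cup Y\in\cA$ for some $Y\subseteq L$. Then $|Y|$ is the least number $y(X)$ of players from $L$ that $X+j$ needs in order to win.

Let $X\subsetneq X'$ both be used, let $X'\cup Y'\in\cA$ with $Y'\subseteq L$, and let $k\in X'\setminus X$. Deleting $k$ from $(X'\cup Y')+j$ gives a losing coalition. So $y(X)>y(X')$, and in particular $Y'\ne L$. Replacing $k$ by a player of $L\setminus Y'$ also gives a losing coalition. So $y(X)\ge y(X')+2$.

Partition the subsets of $R\setminus L$ into symmetric chains. Consider a chain with sizes $h,\dots,a-h$, which has $r=a-2h+1$ members. A used member with $y(X)=y$ accounts for at most $\binom by=\binom{b-1}{y-1}+\binom{b-1}y$ sets of $\cA$, and the pairs $\{y-1,y\}$ are disjoint along the chain. So the chain accounts for at most the sum of the $2r$ largest numbers $\binom{b-1}t$, $t\in\mathbb Z$.

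This sum is the coefficient of $z^{a+\lfloor b/2\rfloor}$ in
\[
z^{2h}(1+z+\dots+z^{2r-1})(1+z)^{b-1}=\sum_{X\text{ in the chain}}z^{2|X|}(1+z)^b,
\]
because the $2r$ consecutive values of $t$ occurring in that coefficient have midpoint $\lfloor b/2\rfloor-\frac12$, which is within $\frac12$ of $\frac{b-1}2$. Summing over all chains gives $C(a,b)$.
\end{proof}

\begin{lemma}\label{lem_central}
Uniformly for $a\ge0$, $b\ge1$ with $a+b=m$, we have
\[
C(a,b)=B\sqrt{\frac m{m+3a}}\,\big(1+O(1/m)\big).
\]
\end{lemma}

\begin{proof}
Put $b'=2\lceil b/2\rceil\ge2$ and $V=4a+b'=m+3a+O(1)$. Extracting the coefficient on the unit circle gives
\[
C(a,b)=\frac{2^m}\pi\int_{-\pi/2}^{\pi/2}\cos^a(2\theta)\cos^{b'}(\theta)\,d\theta .
\]
For $|\theta|\le\pi/4$ the integrand is $e^{-V\theta^2/2}(1+O(m\theta^4))$. This range contributes $\sqrt{2\pi/V}+O(m^{-3/2})$ to the integral. Elsewhere put $\psi=\pi/2-|\theta|$. The integrand is then at most $\psi^2e^{-2a\psi^2}2^{1-b'/2}$ in absolute value. Since $a\ge m/2$ or $b'\ge m/2$, this range contributes $O(m^{-3/2})$. Finally, divide by $B=C(0,m)$.
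\end{proof}

Lemma~\ref{lem_chain} is too weak when $L$ contains most of the players. In that case we use the weights. For $T\subseteq R$ put $\tau(T)=\max\{|T|,m-|T|\}/m$.

\begin{lemma}\label{lem_window}
Let $w_k\ge1$ for all $k\in R$, with equality for at least $m^{0.9}$ players. Let $T\subseteq R$ and $\tau=\tau(T)$. The number of sets $S\subseteq R$ with $w(T)<w(S)\le w(T)+1$ is at most
\[
\left(\max\left\{\frac12,\sqrt{\frac{1-\tau}\tau}\right\}+o(1)\right)B.
\]
\end{lemma}

\begin{proof}
Choose $S\subseteq R$ uniformly at random. Put $J=(w(T),w(T)+1]$ and $p=\Pr(w(S)\in J)$. We have to compare $p$ with $\sqrt{2/(\pi m)}$, so terms of order $m^{-0.55}$ are negligible.

Fix a set $L_0$ of $\lceil m^{0.9}\rceil$ players of weight $1$. Let $Y=|S\cap L_0|$ and $f(x)=\Pr(x+Y\in J)$. The function $f$ is unimodal, has integral $1$, and is at most $m^{-0.45}$. So its total variation is at most $2m^{-0.45}$. Also $p=\mathbb E f(w(S\setminus L_0))$. Let $K=\{k\in R:w_k>m^{0.4}\}$.

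\emph{Case 1: $|K|\ge m^{0.3}$.} Partition $\mathbb R$ into half-open intervals $I$ of length $m^{0.4}$. Conditioning on $S\setminus K$ and using Erd\H{o}s' bound, we see that $w(S\setminus L_0)$ lies in each $I$ with probability at most $m^{-0.15}$. The supremum of $f$ on $I$ is at most its mean on $I$ plus its variation on $I$. Hence
\[
p\le m^{-0.15}\big(m^{-0.4}+2m^{-0.45}\big)=O(m^{-0.55}).
\]

For the other two cases assume $|K|<m^{0.3}$, and let $U=R\setminus(K\cup L_0)$. The variable $w(S\cap U)$ has mean $\mu=w(U)/2$ and variance $\sigma^2$, where
\[
4\sigma^2=\sum_{k\in U}w_k^2\ge(1-o(1))m.
\]
Let $G$ be a normal variable with these parameters, independent of $S$. The two distribution functions differ by $O(m^{-0.1})$. Multiplying this error by the total variation of $f$, we obtain
\begin{equation}\label{eq_gauss}
p=\Pr\big(G+Y+w(S\cap K)\in J\big)+O(m^{-0.55}).
\end{equation}
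The density of $G$ at $x$ is at most $1/(\sigma\sqrt{2\pi})$ and at most $1/|x-\mu|$.

\emph{Case 2: some player $k$ has $w_k>m^{0.6}$.} Condition on $Y$ and on $S\cap(K-k)$. The event in \eqref{eq_gauss} then requires $G$ to lie in one of two unit intervals, according to whether $k\in S$. One of them has distance at least $(m^{0.6}-1)/2$ from $\mu$. So
\[
p\le\frac1{2\sigma\sqrt{2\pi}}+O(m^{-0.55})\le\left(\frac12+o(1)\right)\sqrt{\frac2{\pi m}}.
\]

\emph{Case 3: all weights are at most $m^{0.6}$.} Then $w(K\cup L_0)\le3m^{0.9}$. If $|w(T)-\mu|>5m^{0.9}$, then \eqref{eq_gauss} and the second density bound give $p=O(m^{-0.55})$.

Otherwise both $U\cap T$ and $U\setminus T$ have weight $\mu+O(m^{0.9})$. Name these sets $U_1$ and $U_2$ so that $|U_1|\ge(1-o(1))\tau m$ and $|U_2|\le(1-\tau)m$. Then
\[
w(U_2)\ge w(U_1)-o(m)\ge(1-o(1))\tau m .
\]
In particular $\tau<1$ for large $m$. By the Cauchy-Schwarz inequality,
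\[
4\sigma^2\ge|U_1|+\frac{w(U_2)^2}{|U_2|}\ge(1-o(1))\frac{\tau m}{1-\tau}.
\]
Since $p\le1/(\sigma\sqrt{2\pi})+O(m^{-0.55})$, the claim follows.
\end{proof}

To combine the two estimates, put
\[
g(\tau)=\begin{cases}1/\sqrt2&\text{for }1/2\le\tau\le2/3,\\ \sqrt{(1-\tau)/\tau}&\text{for }2/3\le\tau\le4/5,\\ 1/2&\text{for }4/5\le\tau\le1.\end{cases}
\]
Note that $\frac12\le g(\tau)\le\frac1{\sqrt2}$ and $\tau g(\tau)\le\frac12$.

\begin{proposition}\label{prop_count}
Let $v$ be weighted, and suppose that $\cT=\{T\}$ or $\cT=\{T,R\setminus T\}$. Then $|\cA|\le\big(g(\tau(T))+o(1)\big)B$.
\end{proposition}

\begin{proof}
Let $m\ge3$, let $\tau=\tau(T)$, and take $L$, $a$, $b$ as in Lemma~\ref{lem_chain}. If $k\in T$ and $l\in R\setminus T$ were equivalent, then $T-k+l$ would be a member of $\cT$ different from $T$ and from $R\setminus T$. So $L$ is contained in $T$ or in $R\setminus T$, and $b\le\tau m$.

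If $\tau\le\frac23$, then $a\ge m/3$. If $b<m^{0.9}$, then $a=(1-o(1))m$. In both situations Lemmas~\ref{lem_chain} and~\ref{lem_central} prove the claim. So assume $\tau>\frac23$ and $b\ge m^{0.9}$.

Averaging the weights over all permutations that preserve the equivalence classes, we may assume that equivalent players have equal weights. Let $\omega$ be the weight of the players in $L$; the other players of $R$ are heavier. We may also assume that $T$ has the largest weight in $\cT$. Then $S+j$ wins exactly when $w(S)>w(T)$: under this condition $S+i$ wins and $S\notin\cT$, and otherwise $w(S+j)\le w(T+j)$.

At most $2^{m-b}=o(B)$ members of $\cA$ avoid $L$. Every other $S\in\cA$ satisfies $w(T)<w(S)\le w(T)+\omega$, since $S+j$ is minimal. If $\omega=0$ there is no such $S$. Otherwise rescale to $\omega=1$ and apply Lemma~\ref{lem_window}.
\end{proof}

\section{Asymptotic values for the Shift and Shift Deegan-Packel indices}
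\label{sec_asymptotic}

\noindent
We first extend the construction of \cite[Lemma 10]{FK} by freeing its parameters. Let $a,b\ge1$, $a+b=m$, and $\rho>2$. Let $R$ consist of a set $H$ of $a$ players of weight $\rho$ and a set $L$ of $b$ players of weight $1$. Choose $\eta>0$ smaller than every positive difference between weights of subsets of $R$. The game $v_{a,b,\rho}$ is given by
\[
w_j=w(R)+1,\qquad w_i=w_j+\eta,\qquad q=w_i+\rho a .
\]

\begin{lemma}\label{lem_family}
The game $v_{a,b,\rho}$ has the following properties.
\begin{enumerate}
\item It is proper if $\rho a\ge b$ and strong if $\rho a\le b$.
\item $\cT=\{H\}$ if $\rho$ is irrational, and $\cT=\{H,L\}$ if $\rho=b/a$ with $a$, $b$ coprime.
\item $|\cA|\ge F(a,b,\rho):=\sum_{x=0}^a\binom ax\binom b{\lfloor\rho x\rfloor+1}$.
\item If $a\sim m/3$ and $|\rho a-b|\le1$, then $F(a,b,\rho)\ge(1/\sqrt2-o(1))B$.
\end{enumerate}
\end{lemma}

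\begin{proof}
The coalition $R$ loses and $\{i,j\}$ wins. For $S\subseteq R$, the coalition $S+i$ wins exactly when $w(S)\ge\rho a$, and $S+j$ wins exactly when $w(S)>\rho a$. So two complementary coalitions can both win only if $w(R)>2\rho a$, and both lose only if $w(R)<2\rho a$. This is (1). Further, $\cT$ consists of the subsets of $R$ of weight $\rho a$, which gives (2).

The sum in (3) counts the sets $S\subseteq R$ with $\rho a<w(S)\le\rho a+1$ according to $x=|H\setminus S|$. For such $S$, deleting a member of $S+j$ or replacing it by a lighter player lowers the weight by at least $1$, and hence below $q$. So $S\in\cA$.

For (4), fix $A>0$ and let $x=a/2+t$ with $|t|\le A\sqrt m$. Then $\lfloor\rho x\rfloor+1=b/2+\rho t+O(1)$. By Stirling's formula the corresponding summand is
\[
(1+o(1))\frac{2^{m+1}}{\pi\sqrt{ab}}\exp\left(-2t^2\Big(\frac1a+\frac{\rho^2}b\Big)\right).
\]
Summing over $t$, and letting first $m$ and then $A$ tend to infinity, gives
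\[
F(a,b,\rho)\ge(1-o(1))\,2^m\sqrt{\frac2{\pi(b+\rho^2a)}}.
\]
It remains to note that $b+\rho^2a\sim2m$.
\end{proof}

\begin{theorem}\label{thm_shift}
As $n\to\infty$ we have $1-c_\cP(n,\fG)\sim\kappa\big/\binom{n-2}{\lfloor(n-2)/2\rfloor}$, where
\begin{enumerate}
\item $\kappa=2\sqrt2$ for $\cP=(\BZ,\Shift)$ and $\fG\in\{\fW,\fW^p,\fW^s\}$,
\item $\kappa=4\sqrt2$ for $\cP=(\BZ,\Shift)$ and $\fG=\fW^c$,
\item $\kappa=2$ for $\cP=(\J,\SDP)$ and $\fG=\fW$,
\item $\kappa=2$ for $\cP=(\BZ,\Shift)$ and $\fG=\fC$,
\item $\kappa=1$ for $\cP=(\J,\SDP)$ and $\fG=\fC$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq_lambda} we have to show that $\lambda\sim B/\kappa$. Since $B$ increases to infinity, it suffices to treat games with exactly $n$ players.

\emph{Upper bounds.} For $(\BZ,\Shift)$ the ratio is at most $|\cA|/(2|\cT|)$ by \eqref{eq_shift} and Lemma~\ref{lem_identity}. This is at most $B/2$, as needed for (4). In a weighted game it is at most $B/4$ if $|\cT|\ge2$, and at most $(1+o(1))B/(2\sqrt2)$ if $|\cT|=1$, by Proposition~\ref{prop_count}. This settles (1). In a constant-sum game $\cT$ is closed under complementation in $R$. So either $|\cT|\ge4$ and the ratio is at most $B/8$, or $\cT=\{T,R\setminus T\}$ and Proposition~\ref{prop_count} bounds it by $(1+o(1))B/(4\sqrt2)$. This settles (2).

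For $(\J,\SDP)$, Lemma~\ref{lem_johnston} gives $\J_i-\J_j\ge2|\cT|/(m+1)$. By \eqref{eq_sdp} the ratio is at most $(1+o(1))B/|\cT|$. This settles (5), and also (3) when $|\cT|\ge2$. If $v$ is weighted, $\cT=\{T\}$, and $\tau=\tau(T)$, then $\J_i-\J_j\ge2/(\tau m+1)$. So the ratio is at most $(\tau g(\tau)+o(1))B\le(\frac12+o(1))B$.

\emph{Lower bounds for (1) and (2).} By the prime number theorem there is a prime $a<m/3$ with $a\sim m/3$. Put $b=m-a$. For large $m$ we have $2a+1\le b<3a$, so $a$ and $b$ are coprime. An irrational $\rho$ in $(\frac ba,\frac{b+1}a)$ gives a proper game $v_{a,b,\rho}$ with $|\cT|=1$. An irrational $\rho$ in $(\frac{b-1}a,\frac ba)$ gives a strong one. The choice $\rho=\frac ba$ gives a constant-sum game with $|\cT|=2$. In each case $|\cA|\ge(1/\sqrt2-o(1))B$ by Lemma~\ref{lem_family}, and \eqref{eq_shift} applies.

\emph{Lower bound for (3).} We modify the last example of \cite[Section 6]{FK}. Let $R=L+h$ with $|L|=m-1$, and let $r=\lfloor(m-1)/2\rfloor\ge1$. Give weight $2$ to the players of $L+i$, weight $1$ to $j$, and weight $2r+1$ to $h$. Let the quota be $2m$.

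The members of $\cT$ have weight $2m-2$, so $\cT=\{L\}$ by parity. In both $L+i$ and $L+i+j$ the decisive players are the $m$ players of $L+i$. As $L+h$ wins, Lemma~\ref{lem_johnston} gives $\J_i-\J_j=\delta(L)=2/m$. A coalition formed by $h$, $j$, and $m-1-r$ players of $L$ meets the quota exactly, so it is shift-minimal. Hence $|\cA|\ge\binom{m-1}r\ge B/2$, and \eqref{eq_sdp} applies.

\emph{Lower bounds for (4) and (5).} Let $R=H\cup L$ with $|H|=a=\lfloor\sqrt m\rfloor$ and $|L|=b=m-a$. Put $d=a+\lfloor b/2\rfloor$, so that $d\le b$ for large $m$. Give score $2$ to each player of $H$ and score $1$ to all other players. Declare a coalition winning if it contains $L+i$, or if it meets $H$ and has total score greater than $d$. In either case its score exceeds $d$.

Order the groups as $H$, $L+i$, $\{j\}$. Replace a member of a winning coalition by a non-member from the same or an earlier group. The score does not decrease, and the new coalition contains $L+i$ or meets $H$. So it wins, and the game is complete with this order.

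If $S\subseteq R$ meets $H$, then $v(S+i)=v(S+j)$. It follows that $\cT=\{L\}$. The decisive players of $L+i$ and of $L+i+j$ are those of $L+i$, and $L+k$ wins for all $k\in H$. So $\J_i-\J_j=2/(b+1)\sim2/m$ by Lemma~\ref{lem_johnston}.

Finally, let $S\subseteq R$ meet $H$ and have score $d$. Then $S+j$ wins. As $j$ is already a member, every replacement by a weaker non-member lowers the score, and so does every deletion. Thus $S\in\cA$. By Lemma~\ref{lem_central} we get $|\cA|\ge C(a,b)-2^b=(1-o(1))B$. Now \eqref{eq_shift} and \eqref{eq_sdp} complete the proof.
\end{proof}

We return to the question of whether \cite[Lemma 10]{FK} is tight. With $k=\lfloor(m-1)/3\rfloor$, that lemma gives $\BZ_1-\BZ_2=2$ and
\[
\Shift_2-\Shift_1=\sum_{x=0}^k\binom kx\binom{m-k}{2x+1}-1=C(k,m-k)-1 .
\]
By Lemma~\ref{lem_central} the resulting ratio is $\frac B{2\sqrt2}(1+O(1/m))$. So the construction is asymptotically optimal, but it can be beaten.

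\begin{proposition}\label{prop_nottight}
For $\cP=(\BZ,\Shift)$ and $\fG=\fW$ we have
\[
\lambda\ge\frac B{2\sqrt2}\left(1+\frac34m^{-2/3}-O(1/m)\right).
\]
Hence, for all sufficiently large $n$, the cost strictly exceeds the lower bound given by \cite[Lemma 10]{FK}.
\end{proposition}

\begin{proof}
Let $a=\lfloor m/3-m^{1/3}\rfloor$, $b=m-a$, and $r=\lfloor b/2\rfloor-a=\Theta(m^{1/3})$. By Lemma~\ref{lem_central},
\[
C(a,b)=\sum_{x=0}^a\binom ax\binom b{2x+r}=\frac B{\sqrt2}\left(1+\frac34m^{-2/3}+O(1/m)\right).
\]
Choose an irrational $\varepsilon$ with $|\varepsilon a/2-(r-\frac12)|<\frac14$, so that $\varepsilon=\Theta(m^{-2/3})$, and put $\rho=2+\varepsilon$. For $|x-a/2|\le1/(4\varepsilon)$ we have $\lfloor\rho x\rfloor+1=2x+r$. By Hoeffding's inequality the other values of $x$ contribute $2^m\exp(-\Omega(m^{1/3}))$ to the sum. Hence $F(a,b,\rho)\ge C(a,b)-O(B/m)$. Now use Lemma~\ref{lem_family} and \eqref{eq_shift}.
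\end{proof}

\section{The limit shape of the polyhedron for three power indices}
\label{sec_polyhedron}

\noindent
Let $\mathbb P_n$ be the set of convex multipliers $\alpha$ for which $\alpha_1\BZ+\alpha_2\PGI+\alpha_3\Shift$ is locally monotonic on all weighted games with $n$ players. In \cite[Section 7]{FK} this polyhedron is computed for $n\le9$. The game $[2;2,1,\dots,1]$, in which $\PGI=\Shift$, forces $\alpha_1\ge\frac{n-3}{n-1}$. So $\mathbb P_n$ shrinks to a point, and we rescale it. For $n\ge4$ let $Q_n$ be its image under
\[
(\xi,\zeta)=\left(\frac{m\alpha_2}{2\alpha_1},\frac{B\alpha_3}{2\alpha_1}\right).
\]

\begin{theorem}\label{thm_polyhedron}
We have $(1-o(1))Q\subseteq Q_n\subseteq(1+o(1))Q$, where $Q$ is the quadrilateral
\[
Q=\left\{(\xi,\zeta)\in\mathbb R_{\ge0}^2:\ \xi+\frac\zeta2\le1,\quad\frac{2\xi}3+\frac\zeta{\sqrt2}\le1\right\}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem_identity}, $Q_n$ is cut out of $\mathbb R^2_{\ge0}$ by the inequalities $p_1\xi+p_2\zeta\le1$, one for each $(v,i,j)$, where
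\[
(p_1,p_2)=\left(\frac{\PGI_j-\PGI_i}{m|\cT|},\frac{\Shift_j-\Shift_i}{B|\cT|}\right).
\]
Let $E$ be the segment from $(\frac23,\frac1{\sqrt2})$ to $(1,\frac12)$. Since $Q$ is bounded, the first inclusion follows if every $(p_1,p_2)$ is coordinatewise at most some point of $E$, up to $o(1)$.

If $|\cT|\ge2$, then $(p_1,p_2)\le(1,\frac12)$ by Lemma~\ref{lem_identity}, \eqref{eq_u}, and \eqref{eq_shift}. If $\cT=\{T\}$ and $\tau=\tau(T)$, the same facts and Proposition~\ref{prop_count} give $(p_1,p_2)\le(\tau,g(\tau)+o(1))$. For $\tau\le\frac23$ or $\tau\ge\frac45$ an endpoint of $E$ suffices. In between, the graph of $g$ starts at the left endpoint of $E$ and has slope $-1/(2\tau\sqrt{\tau(1-\tau)})\le-1$. The slope of $E$ is $\frac32-\frac3{\sqrt2}>-1$, so the graph stays below $E$.

For the second inclusion we approach both endpoints of $E$. In $v_{a,b,\rho}$ with $\rho$ irrational we have $\cT=\{H\}$ and $\cN=\{H+k:k\in L\}$, so $p_1=(b-1)/m$. The games used for Theorem~\ref{thm_shift}(1) therefore approach $(\frac23,\frac1{\sqrt2})$. For the other endpoint take $a=1$ and an irrational $\rho$ with $\lfloor\rho\rfloor+1=\lfloor m/2\rfloor$. Then $p_1\to1$, and $F(1,m-1,\rho)\ge\binom{m-1}{\lfloor m/2\rfloor}\ge B/2$ gives $p_2\ge\frac12-o(1)$.
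\end{proof}

\section{Conclusion}
\label{sec_conclusion}

\noindent
The coalitions that separate two players control the cost of local monotonicity for all four pairs of raw indices. For the Public Good and Deegan-Packel indices the cost is now known exactly, and it is the same on weighted and on complete games. For the two shift indices and large $n$, complete games are strictly more costly than weighted ones.

Freixas and Kurz observed that dividing each coalition among its decisive members appears to lower the cost. For minimal winning coalitions this is correct: the admissible share of the non-monotonic index grows from about $2/n$ to about $5.83/n$. For shift-minimal winning coalitions and large $n$ the opposite holds, since on weighted games that share falls from about $2\sqrt2/B$ to about $2/B$.

Exact formulas for the two shift indices remain open. For the Banzhaf and Shift indices on weighted games, Proposition~\ref{prop_nottight} shows that the values computed for small $n$ do not reveal the general pattern.

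\end{document}
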